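# How Far Apart, Exactly? Undecidability and Approximation of Weisfeiler–Leman Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler–Leman (WL) distances refine the WL test by solving nested optimal transport problems and taking a supremum over all depths. In practice, the supremum is truncated or replaced by a convex transport program. We ask whether it can be computed. We prove that it is undecidable which of two labeled graphs is closer to a third in WL distance, even when the three graphs are fixed and only their labels vary. The distance can also be transcendental. No effectively constructed linear, semidefinite, or polynomial program, of any size, therefore ranks graphs as the WL distance does. The reason is that nested transport simulates counter machines exactly, and we show that the four-channel recursion on combinatorial complexes does so too. We then prove that approximation is tractable. A new regularity estimate for value iteration gives a fully polynomial additive approximation scheme, even for weighted or directed inputs on which truncation needs exponential depth.

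## 1 Introduction

The WL test describes which inputs message-passing networks can separate. To measure the size of a separation, Chen et al. [7] replaced its multisets by nested probability measures and compared these by optimal transport (OT). Their WL distance is a supremum over all refinement depths. Recent work [1] carries this construction to combinatorial complexes, obtaining the CCWL distance, and finds a convex co-optimal transport (Co-OT) program with the same zero set. Its experiments truncate the supremum, report a strong correlation with the convex program, and use the distances for nearest-neighbor classification.

This raises a basic question. Is there a depth at which the comparison is settled, or a finite transport program that captures all depths at once? Related distances suggest that there should be. The probabilistic bisimilarity distance is rational and computable in polynomial time [6]. Brugère et al. [4] study the convergence of the WL recursion and introduce a discounted variant, which is the fixed point of a contraction. Nonconvex transport distances between graphs are NP-hard [3], but they are still finite polynomial programs.

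The closest negative results concern other objects. Kiefer [12] proves undecidability for the total variation distance of hidden Markov models, where states are unobserved. The WL recursion, in contrast, is value iteration for a fully observed Markov decision process (MDP). For general MDPs, Balaji et al. [2] prove that exact value iteration with a horizon given in binary is EXPTIME-complete. Their construction can choose arbitrary transitions, whereas ours must arise from couplings of lazy walks on undirected graphs.

Our contributions are the following.

- *Nearest-neighbor comparison in the WL distance is undecidable, and the distance takes transcendental values. This rules out every exact formulation of Co-OT type.*
- *The CCWL recursion also simulates counter machines, for all positive rational weights. Equality of two of its depth profiles is undecidable.*
- *Both distances admit fully polynomial additive approximation schemes. More generally, lazy value iteration can be approximated in time polynomial in the logarithm of the horizon.*

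## 2 Preliminaries

### 2.1 Optimal transport and the WL distance

Write $\mathrm{OT}(\mu,\nu;c)$ for the least expected cost $c$ over couplings of $\mu$ and $\nu$. Consider finite Markov chains $X,Y$ with transition laws $m_x,m_y$, stationary distributions $\mu_X,\mu_Y$, and labels $\ell$ in $[0,1]$. The WL distance [7] is given by

$$u_0(x,y)=|\ell(x)-\ell(y)|,\qquad u_{t+1}(x,y)=\mathrm{OT}(m_x,m_y;u_t),$$

$$d^{(t)}_{\mathrm{WL}}(X,Y)=\mathrm{OT}(\mu_X,\mu_Y;u_t),\qquad d_{\mathrm{WL}}=\sup_{t\ge0}d^{(t)}_{\mathrm{WL}}.$$

For a graph, the chain stays in place with probability $q$ and otherwise moves to a uniform neighbor. Its stationary distribution is proportional to degree. The range $q>1/2$ is the one in which [7] proves equivalence with the WL test.

### 2.2 The CCWL distance

For cells $x,y$ of two complexes, the recursion of [1, Proposition C.1] is

$$u_{t+1}(x,y)=\alpha_{id}u_t(x,y)+\sum_{a\in\{B,C\}}\alpha_a\mathrm{OT}(\kappa^a_x,\kappa^a_y;u_t)+\sum_{a\in\{\downarrow,\uparrow\}}\alpha_a\mathrm{OT}\big(\kappa^a_x,\kappa^a_y;\tfrac12(u_t\oplus u_t)\big).$$

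The weights are positive and sum to one. The measures $\kappa^B,\kappa^C$ are uniform on the boundary and coboundary. The measures $\kappa^\downarrow,\kappa^\uparrow$ are uniform on neighbor–mediator pairs, where a cell counts as its own neighbor, and $u_t\oplus u_t$ adds the two coordinate costs. A channel costs $0$ if it is empty on both sides and $M$ if it is empty on exactly one.

We use the initial metric of [1, Remark C.8] with $M=4$. Thus $u_0(x,y)$ is $|\ell(x)-\ell(y)|$ plus one for each disagreement in rank, neighborhood-count vector, or rank-count sequence. The base measures are uniform within ranks, with prescribed rank weights. Transporting them at cost $u_t$ gives $D^{(t)}_{\mathrm{CCWL}}$, and $D_{\mathrm{CCWL}}$ is the supremum over $t$. Throughout, $q$ and all weights are fixed rationals.

### 2.3 Reversible counter machines

A configuration consists of a state and finitely many counters in $\mathbb N$. A *test* is "true", "$c=0$", or "$c>0$" for one counter $c$. A *rule* $(p,\text{test};\,v;\,p',\text{test}')$ applies to configurations matching its left side $(p,\text{test})$. It adds the integer vector $v$ to the counters and enters $p'$. The result must be a configuration matching the right side $(p',\text{test}')$. If no rule applies, the configuration stays fixed.

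A machine is *reversible* if every configuration matches the left side of at most one rule and the right side of at most one rule. Morita [14] proves that deterministic reversible counter machines simulate all counter machines. His instructions are rules of the above form, with decrements guarded by $c>0$. Hence **there is a fixed reversible machine for which it is undecidable, given the initial counters, whether a marked state is reached.**

## 3 Undecidability of the WL distance

We connect machines to transport through the recurrence

$$s_{t+1}=s_t+H|s_t|,\qquad s_t\in\mathbb R^N, \tag{1}$$

where the absolute value is taken coordinatewise.

### 3.1 From machines to recurrences

Piecewise linear recurrences are known to be universal [15]. The difficulty here is that laziness forces $H$ to be small. One step is then close to the identity and cannot erase information. We combine an exactly periodic clock with reversible computation.

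**Proposition 3.1 (Small-step universality).** *Fix a reversible machine with a marked state, and $\eta>0$. There are positive integers $N,\Pi$, a rational $\theta\in(0,1)$, rational $N\times N$ matrices $H^\pm$ with entries of absolute value at most $\eta/N$, and a nonzero $\varphi:\mathbb Z\to\mathbb Q_{\ge0}$ supported in $(-\Pi,\Pi)$, with the following property.*

*From an unmarked initial configuration one can compute rational $s_0$ and $C$ such that the two orbits $s_t^\pm$ of (1) from $s_0$ satisfy $\sum_t\|s^\pm_t\|_\infty\le C$. They agree in their first $N-1$ coordinates, and*

$$s_t^\pm(N)=\theta^t(1\pm f_t),\qquad f_t=\sum_{k\in\mathcal K}\varphi(t-k\Pi)\in[0,1],$$

*where $\mathcal K$ is the set of times at which the machine is in the marked state.*

The proof is in Appendix A.

### 3.2 From recurrences to transport

Suppose that matching two signs $\xi,\upsilon$ costs $s\xi\upsilon$. If both signs are uniform, the optimal cost is $-|s|$. If exactly one is deterministic, the cost is zero. We build edges on which the current sign decides whether the next sign is uniform. Twisted copies of these edges cancel the backward influence that undirectedness would otherwise create.

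**Proposition 3.2 (Exact realization).** *Let $\lambda=q\in(0,1)$ for the WL distance and $\lambda=\alpha_{id}$ for the CCWL distance. There is $\eta>0$ with the following property. For every finite family of rational $N\times N$ matrices $H$ with entries of absolute value at most $\eta/N$, there are simple regular bipartite graphs $X$ and $Y_H$ of equal order and degree, each the incidence graph of a complex of height one.*

*Given rational $s_0$ and $C>0$ such that $\sum_t\|s_t\|_\infty\le C$ for each $H$, one can compute rational labels and a rational $\gamma>0$ for which the depth-$t$ distance between $X$ and $Y_H$ is*

$$\bar z_t-\gamma\lambda^t\|s_t\|_1/N. \tag{2}$$

*Here $\bar z_t$ depends on $H$ only through $|s_0|,\dots,|s_{t-1}|$. In the WL case,*

$$d_{\mathrm{WL}}(X,Y_H)=\gamma\Big(C-\frac{1-q}{8N}\sum_{t\ge0}q^t\|s_t\|_1\Big). \tag{3}$$

The proof is in Appendix B. The twists follow the spirit of the Cai–Fürer–Immerman construction [5]. Absorbing subtraction into a common offset also appears in [2].

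### 3.3 Consequences for exact comparison

**Theorem 3.3 (Undecidability and transcendence).** *Fix any rational $q\in(0,1)$ and any positive rational CCWL weights.*

1. *There are three fixed finite graphs $X,Y,Z$ for which no algorithm decides, given rational labels, whether $d_{\mathrm{WL}}(X,Y)<d_{\mathrm{WL}}(X,Z)$.*
2. *There are finite graphs with rational labels whose WL distance is transcendental.*
3. *There are three fixed complexes of height one for which no algorithm decides, given rational attributes, whether $D^{(t)}_{\mathrm{CCWL}}(X,Y)=D^{(t)}_{\mathrm{CCWL}}(X,Z)$ for every $t$.*

The proof is in Appendix B.4. The graphs are regular of equal order and degree, so augmenting labels by degrees and sizes does not remove the obstruction.

**Corollary 3.4 (No exact transport formulation).** *Suppose an algorithm assigns to each pair of labeled graphs a finite optimization problem, with value $\delta$, whose objective and constraints are semialgebraic over $\mathbb Q$. Then there are $X,Y,Z$ for which exactly one of*

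$$\delta(X,Y)<\delta(X,Z),\qquad d_{\mathrm{WL}}(X,Y)<d_{\mathrm{WL}}(X,Z)$$

*holds. Moreover, no algorithm finds, for each triple, a depth at which $d^{(t)}_{\mathrm{WL}}$ orders the two pairs as $d_{\mathrm{WL}}$ does.*

Indeed, such optimal values can be compared by Tarski's decision procedure [16], and finite-depth distances are computable rationals. The corollary covers Co-OT, convex Co-OT, and their finite linear or semidefinite strengthenings.

## 4 Approximation at infinite depth

For general chains, truncation is also a poor approximation method. Take two symmetric two-state chains, both labeled $0,1$, with switching probabilities $\delta$ and $2\delta$, where $\delta<1/4$. The recursion gives $d^{(t)}_{\mathrm{WL}}=(1-(1-4\delta)^t)/4$. Constant accuracy thus needs depth exponential in the input length. We show how to skip almost all depths.

### 4.1 Lazy Bellman operators

An *$\alpha$-lazy Bellman operator* on $n$ states has the form

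$$(Tu)(i)=\min_{a\in\mathcal A_i}\langle a,u\rangle,$$

where $\mathcal A_i$ is a nonempty polytope of probability vectors with $a(i)\ge\alpha>0$. It is monotone and nonexpansive in the supremum norm. Fix $u_0\in[0,1]^n$ and write $u_t=T^tu_0$.

If both chains have holding probabilities at least $q>1/2$, the WL recursion has this form on pairs of states, with $\alpha=2q-1$. After division by $M$, the CCWL recursion has this form with $\alpha=\alpha_{id}$ and two extra absorbing states for the empty-channel costs.

**Theorem 4.1 (Regularity in logarithmic depth).** *For all integers $t,k\ge1$,*

$$\|u_{t+k}-u_t\|_\infty\le 8n\sqrt{\frac{k}{\alpha t}}.$$

The estimate involves no mixing time or smallest transition probability. It allows us to replace many iterations by a few linear programs. For $b\ge0$, let $J_bv$ be the unique solution $w$ of $(1+b)w=v+bTw$.

**Proposition 4.2 (Doubling the depth).** *Let $1\le m\le t\le t'\le2t$ be integers and $b=(t'-t)/m$. Then*

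$$\|J_b^{\,m}u_t-u_{t'}\|_\infty\le15\,n\,\alpha^{-1/2}m^{-1/4}.$$

### 4.2 Approximation schemes

**Theorem 4.3 (Polynomial-time approximation).** *Let $u_0$ be rational and let the $\mathcal A_i$ be given by rational linear constraints, possibly with auxiliary variables. Then $u_\infty=\lim_t u_t$ exists. For $t$ given in binary or $t=\infty$, one can compute $u_t$ within $\varepsilon$ in time polynomial in the input length, $1/\alpha$, and $1/\varepsilon$.*

*The same holds for $d_{\mathrm{WL}}$ on rational chains with holding probabilities at least $q>1/2$, and for $D_{\mathrm{CCWL}}$ on complexes of any height.*

In two cases, truncation itself gives any number of digits efficiently. Call a complex of height $R$ *pure* if all cells of positive rank have nonempty boundary and all cells of rank below $R$ have nonempty coboundary.

**Proposition 4.4 (When truncation suffices).**

1. *For $q>1/2$ and simple graphs with at most $v$ vertices, depth $\operatorname{poly}(v)\log(2/\varepsilon)$ approximates $d_{\mathrm{WL}}$ within $\varepsilon$.*
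2. *For complexes of height at most $R$,*
$$0\le D_{\mathrm{CCWL}}-\max_{t\le t_0}D^{(t)}_{\mathrm{CCWL}}\le M(1-\alpha_B^{R+1})^{\lfloor t_0/(R+1)\rfloor}.$$
*For pure complexes of the same fixed height, $D_{\mathrm{CCWL}}$ is exactly computable in polynomial time.*

All proofs are in Appendix C. The last statement explains why Theorem 3.3(3) concerns depth profiles: on pure complexes, empty channels discount the deep levels, so the supremum ignores them.

## 5 Conclusion

Nested optimal transport on finite undirected graphs is computationally universal. For $q>1/2$, the digits of the WL distance are computable in polynomial time, yet two such distances cannot be compared by any algorithm. Linear programs approximate the distance to any accuracy, but no effectively constructed finite program reproduces its ordering. We leave open comparison with a given rational threshold, undecidability for graphs labeled only by degrees, and exact evaluation of $D_{\mathrm{CCWL}}$ beyond pure complexes of equal height.

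# Appendix

## A Proof of small-step universality (Proposition 3.1)

The use of clocked phases follows [11], and the compute–update–uncompute order follows [10].

Let $1/h\ge3$ be an integer. We first build a system $y_{t+1}=y_t+h\Phi(y_t)$. Each coordinate of $\Phi$ will be a rational combination of terms $L(y)_+$, with $L$ a rational linear form. The number of terms will be independent of $h$, and all coefficients will be bounded independently of $h$. A register $\mathbf 1$ that never changes supplies constants. In particular, we may use $\operatorname{sat}(a)=(a+1)_+-(a-1)_+-1$.

### A.1 An exactly periodic clock

Define $A$ by

$$A(\tau)=\tfrac52-\tfrac12\tau^2\ \text{ on }[-1,1],\qquad A(\tau)=3-\tau\ \text{ on }[1,5],\qquad A(\tau+6)=-A(\tau),$$

and put $B(\tau)=A(\tau-3)$. Then $A'=-\operatorname{sat}(B)$ and $B'=\operatorname{sat}(A)$.

At step $t$, put $\tau=th-1$ and store $A(\tau),A(\tau+h),B(\tau),B(\tau+h)$. Both derivatives are affine between consecutive integers, so the midpoint rule is exact. For $j\in\{0,1\}$,

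$$A(\tau+(j+1)h)-A(\tau+jh)=-h\operatorname{sat}\big(B(\tau+(j+\tfrac12)h)\big).$$

For $\nu\in\{\frac12,\frac32\}$ we also have

$$\operatorname{sat}\big(B(\tau+\nu h)\big)=\operatorname{sat}\big((1-\nu)B(\tau)+\nu B(\tau+h)\big).$$

Indeed, if $|B(\tau)|\le\frac32$, then $B$ is affine on $[\tau,\tau+\frac12]$. Otherwise both arguments are within $\frac12$ of $B(\tau)$ and saturate with the same sign. The updates of $B$ are obtained in the same way. So the four registers obey a system of the required form, with period $\Pi=12/h$.

The pulses $(G-2)_+$ for $G=A,B,-A$ are supported on $(-1,1)$, $(2,4)$, and $(5,7)$ modulo $12$. Call these phases 1, 2, and 3. Over one period, each pulse has the same rational mass $\Lambda=h\sum_t(G-2)_+$. Concavity of the pulse on its support gives $\Lambda\ge\frac12$.

### A.2 Simulating the machine

Use one register for each counter, an indicator register for each state, and a flag for each rule. Flags start at zero. For a linear form $L$, define the gate $g_G(L)=(G-3+L)_+$. Since $G\le\frac52$:

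- if $L=1$, the gate equals the pulse $(G-2)_+$;
- if $L\le0$, it vanishes;
- if $L\le1$, it vanishes outside the phase of $G$.

For a state register $p$ and a counter $c$, put

$$M_G(p,\text{true})=g_G(p),\quad M_G(p,c=0)=g_G(p-c),\quad M_G(p,c>0)=g_G(p)-g_G(p-c).$$

On a configuration, $M_G$ equals the pulse if the state and test match, and is zero otherwise. For each rule $(p,\text{test};v;p',\text{test}')$, at each step:

- add $\frac h\Lambda\big(M_A(p,\text{test})-M_{-A}(p',\text{test}')\big)$ to its flag;
- add $\frac h\Lambda\,g_B(\text{flag})\,(e_{p'}-e_p,\,v)$ to the state and counter registers, where $e_p$ is the indicator vector of $p$.

Phase 1 raises the flag of the applicable rule from $0$ to $1$ while the configuration is constant. Phase 2 moves along the segment to the next configuration while the flags are constant. By reversibility, phase 3 lowers exactly that flag to $0$. Throughout, state registers lie in $[0,1]$, counters are nonnegative, and flags are at most $1$. Hence no gate acts outside its phase, and each period performs one machine step.

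If no rule applies, the flags stay nonpositive and the configuration is fixed. Phase 3 may then lower a flag by one per period, which has no further effect.

Let $\psi(t)$ be the fraction of the first phase-2 pulse delivered before step $t$, with $\psi(t)=0$ for $t\le0$. The register $f$ of the marked state equals

$$f_t=\sum_{k\in\mathcal K}\varphi(t-k\Pi),\qquad \varphi(t)=\psi(t+\Pi)-\psi(t).$$

### A.3 Reduction to absolute values

Every register changes by at most $C_1h$ per step, where the integer $C_1$ depends only on the machine. Add a register $K_t=K_0+C_1ht$, with $K_0\ge\|y_0\|_\infty$. It dominates all other registers in absolute value.

Set $\theta=1-h$ and $\tilde y_t=\theta^ty_t$. Positive homogeneity gives

$$\tilde y_{t+1}=\tilde y_t+h\big(\theta\Phi(\tilde y_t)-\tilde y_t\big).$$

Let the rows of $V^\pm$ be the forms $K$, all $K+y_j$, all forms $L$ occurring in $\Phi$, and finally $\mathbf 1\pm f$. Their number $N$ is independent of $h$. Put $s_t^\pm=V^\pm\tilde y_t$. Along the orbit,

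$$y_j=|K+y_j|-|K|,\qquad L_+=\tfrac12(L+|L|).$$

Therefore $\theta\Phi(\tilde y_t)-\tilde y_t=W|s_t^\pm|$ for a rational matrix $W$ that is bounded independently of $h$ and does not depend on the input. This is (1) with $H^\pm=hV^\pm W$. Taking $h$ small makes all entries at most $\eta/N$ in absolute value.

The initial vectors agree because $f_0=0$. Finally, $\|s_t^\pm\|_\infty\le\|V^\pm\|_{\infty\to\infty}\theta^tK_t$, and the sum of these bounds is a computable rational. ∎

## B Construction details and proof of undecidability

### B.1 The graphs

In the WL case put $\beta_0=\beta_1=1-q$. In the CCWL case put $\beta_0=\alpha_C+\alpha_\uparrow/2$ and $\beta_1=\alpha_B+\alpha_\downarrow/2$. Let $\eta=\min_r\beta_r/(8\lambda)$, so that the matrices

$$E^r=-8N\lambda H/\beta_r\qquad(r=0,1)$$

have entries in $[-1,1]$. Let $m$ be twice a common denominator of their entries over the whole family.

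**Wires.** The *nodes* are the pairs $(r,i)\in\{0,1\}\times[N]$, and $r$ is called the side. For every $r,i,j$, create $m$ *wires* with *reader* $(r,i)$ and *source* $(1-r,j)$. Give them signs $\epsilon_w\in\{\pm1\}$ with average $E^r_{ij}$. Each wire has eight *strands* $(w,a,b,c)$, where $a,b,c\in\{\pm1\}$.

**Types.** Number all strands $1,\dots,S$. A *type* is a triple $(r,i,k)$ with $k\in\mathbb Z/2^{S+2}$. If strand number $e$ runs between nodes $(0,i)$ and $(1,j)$, it creates a *link* between $(0,i,k)$ and $(1,j,k+2^e)$ for every $k$.

Every type has $16mN$ links, leading to distinct types. The nonzero differences $2^e-2^{e'}$ are distinct modulo $2^{S+2}$, so two types share at most one neighboring type.

**Vertices.** A vertex consists of a type and the following signs:

- a *visible* sign $\xi$;
- a sign $\sigma_w$ for each wire read by its node;
- two signs $\rho_w,\omega_w$ for each wire whose source is its node.

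Every type thus has $2^{1+3mN}$ vertices.

**Edges.** Along a link of wire $w$, relate a reader vertex with visible sign $\xi$ to a source vertex with visible sign $\xi'$ by

$$\mathsf R(a,b,c):\qquad \xi=b\rho_w\quad\text{and}\quad\sigma_w=\begin{cases}c\,\xi'&\text{if }\xi=a,\\ \omega_w&\text{if }\xi=-a.\end{cases}$$

All other signs are unconstrained. On strand $(w,a,b,c)$, the graph $X$ uses $\mathsf R(a,1,1)$ and $Y_H$ uses $\mathsf R(\epsilon_wa,b,c)$. In particular, $X$ does not depend on $H$.

Each vertex is adjacent to exactly a quarter of the vertices at the other end of each link. Both graphs are therefore regular, and a random step uses a uniform link.

**Complexes.** The neighborhood of a vertex determines its type, because two types share at most one neighboring type. The links on which it reads reveal $\xi$ and the $\sigma_w$. The links on which it is the source reveal the $\rho_w$ and, since both values of $a$ occur, the $\omega_w$. Neighborhoods are thus distinct.

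Take side $0$ as the vertex set and the neighborhoods of side $1$ as the rank-one cells. This gives a complex of height one. By regularity, its nonempty channels are the laws of one-step and two-step walks in the incidence graph.

**Labels.** Number the types $\tau$ by distinct positive integers $n(\tau)$ and put $\Delta=(6+1/\lambda)C$. For $\tau=(r,i,k)$, label vertices of $X$ and $Y_H$, with visible signs $\xi$ and $\upsilon$, by

$$\ell(x)=n(\tau)\Delta+C\xi,\qquad \ell(y)=n(\tau)\Delta-s_0(i)\upsilon.$$

Recurrence (1) is positively homogeneous. We may therefore multiply $s_0$ and $C$ by a small rational $\gamma$ so that all labels lie in $[0,1]$. Below, $s_0$ and $C$ denote these rescaled values.

### B.2 Transport along equal links

**Lemma B.1 (Local costs).** *Fix $s\in\mathbb R^N$. Give a pair of vertices of equal type $(\cdot,j,\cdot)$, with visible signs $\xi',\upsilon'$, the cost $s(j)\xi'\upsilon'$. Start simple random walks at $x\in X$ and $y\in Y_H$ of equal type $(r,i,k)$, with visible signs $\xi,\upsilon$. Consider couplings in which both walks follow the same links.*

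1. *The least expected cost after one step is*
$$Q=-\frac{1}{8N}\big(\|s\|_1+\xi\upsilon\,(E^r|s|)(i)\big).$$
2. *Over all such couplings of two-step paths, the least expected sum of the costs after steps one and two is $Q-\langle g,|s|\rangle$. The vector $g\ge0$ depends only on the starting type, and not on $H$.*

*Proof.* Given the link, each new visible sign is deterministic or uniform. The optimal cost is $s(j)\xi'\upsilon'$ if both are deterministic, zero if exactly one is, and $-|s(j)|$ if both are uniform.

*One step from a source.* The new signs are $\rho_w(x)$ and $b\rho_w(y)$. Their product averages to zero over $b$.

*One step from a reader.* If both new signs are deterministic, they are $\sigma_w(x)$ and $c\sigma_w(y)$, and their product averages to zero over $c$. Both are uniform exactly when $\xi=-a$ and $\upsilon=-\epsilon_wa$. Over uniform $a$, this has probability $(1+\epsilon_w\xi\upsilon)/4$. Averaging over the $2mN$ wires at the node gives $Q$.

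*Two steps.* Fix the two links, with strand parameters $(a_1,b_1,c_1)$ and $(a_2,b_2,c_2)$. There are three cases.

- *The wires differ.* At the middle vertex, the signs of the second wire are uniform and independent of the visible sign. So the final visible sign is uniform and independent of the middle one. The optimal final cost is $-|s(j)|$, where $j$ indexes the final node.
- *The wires agree and the walk starts at the reader.* The final signs are $\xi$ and $b_1b_2\upsilon$. The final cost averages to zero over $b_2$.
- *The wires agree and the walk starts at the source.* The middle signs are the deterministic values $\rho_w(x)$ and $b_1\rho_w(y)$. When both final signs are deterministic, the cost averages to zero over $c_2$. Both are uniform exactly when $\rho_w(x)=-a_2$ and $b_1\rho_w(y)=-\epsilon_wa_2$. This has probability $\frac14$ over $(a_2,b_1)$, so the average final cost is $-|s(i)|/4$.

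In every case, the middle and final visible signs are independent in each graph. The product of their optimal couplings thus minimizes both costs at once, and it lifts to a coupling of paths. Averaging proves the second claim. ∎

### B.3 Proof of exact realization (Proposition 3.2)

Put $\hat s_t=\lambda^ts_t$ and define margins by

$$\delta_0=(3+1/\lambda)C,\qquad \delta_{t+1}=\lambda\delta_t-\|\hat s_t\|_\infty.$$

Since $\sum_t\|s_t\|_\infty\le C$, we have $\delta_t\ge3\lambda^tC\ge3\|\hat s_t\|_\infty$. We prove by induction that there is a function $z_t$ on types such that, for $x,y$ of types $\tau,\tau'$,

$$u_t(x,y)=\tfrac12\big(z_t(\tau)+z_t(\tau')\big)+v_t(x,y),\qquad
\begin{cases}v_t=\hat s_t(i)\xi\upsilon&\text{if }\tau=\tau'=(r,i,k),\\ v_t\ge\delta_t&\text{if }\tau\ne\tau'.\end{cases} \tag{4}$$

In the CCWL case we claim (4) only for pairs of equal rank. Their recursion involves only such pairs and channels that are empty on both sides.

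For $t=0$, take $z_0=C$. Equal types give $|C\xi+s_0(i)\upsilon|=C+s_0(i)\xi\upsilon$. Different types give at least $\Delta-2C=C+\delta_0$.

Assume (4). The type laws of a walk depend only on its starting type. Hence the $z_t$ terms contribute $\frac12(Pz_t(\tau)+Pz_t(\tau'))$ under every coupling, where $P$ is a linear operator independent of $H$. It remains to transport $v_t$.

**Equal types.** The two walks give the same probability to each link and to each path of two links. Mass coupled across different type sequences costs at least $(\delta_t-\|\hat s_t\|_\infty)/2\ge\|\hat s_t\|_\infty$ per unit. This mass can be recoupled within equal type sequences, where it costs at most $\|\hat s_t\|_\infty$. So some optimal coupling follows equal links. In the WL case it also matches the two holding moves.

By Lemma B.1, the new coefficient of $\xi\upsilon$ is

$$\lambda\hat s_t(i)-\frac{\beta_r}{8N}(E^r|\hat s_t|)(i)=\hat s_{t+1}(i).$$

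The remaining terms define $z_{t+1}$. It equals $Pz_t$ minus a nonnegative linear combination of the entries of $|\hat s_t|$, whose coefficients are independent of $H$.

**Different types.** Every coupling puts weight at least $\lambda$ on pairs of different types. For CCWL, the identity channel supplies this weight. For WL on equal sides, the holding move from $x$ reaches a type that the walk from $y$ cannot reach. On opposite sides, the two type laws overlap only at $\tau$ and $\tau'$, in total mass at most $2(1-q)/(16mN)\le1-q$.

The transported value of $v_t$ is therefore at least $\lambda\delta_t-\|\hat s_t\|_\infty=\delta_{t+1}$. Since $z_{t+1}\le Pz_t$, this completes the induction.

**The outer transport problem.** In the CCWL case, pairs of equal rank have $u_t\le1$. Pairs of different ranks have $u_0\ge1$ and $u_{t+1}=\alpha_{id}u_t+(1-\alpha_{id})M\ge1$. Some optimal coupling therefore preserves ranks.

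In both cases the base measures agree on types, so by (4) some optimal coupling preserves types. Within a type both visible signs are uniform. This gives (2), where $\bar z_t$ is the mean of $z_t$ under the base measure.

In the WL case, $z_t$ is constant on types and

$$z_{t+1}=z_t-\frac{1-q}{8N}\|\hat s_t\|_1,\qquad \|\hat s_{t+1}\|_1\le\Big(q+\frac{1-q}8\Big)\|\hat s_t\|_1.$$

Thus $z_t-\|\hat s_t\|_1/N$ is nondecreasing. Its supremum is its limit, which is (3). ∎

### B.4 Proof of undecidability and transcendence (Theorem 3.3)

Apply Proposition 3.1 with the $\eta$ of Proposition 3.2, and set $Y=Y_{H^+}$ and $Z=Y_{H^-}$. The graphs depend only on the machine and the fixed parameters. Its input affects only the labels. By (3),

$$d_{\mathrm{WL}}(X,Z)-d_{\mathrm{WL}}(X,Y)=\frac{\gamma(1-q)}{4N}\sum_{t\ge0}(q\theta)^tf_t=c_*\sum_{k\in\mathcal K}(q\theta)^{\Pi k}, \tag{5}$$

where $c_*$ is a positive rational. This is positive exactly when the marked state is reached. The machine of Section 2.3 gives (1).

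For (2), use counters $(c,e)$, start at $(1,0)$ in state $p$, and take the reversible rules

$$(p,c>0;\,(-1,1);\,p,e>0),\qquad(p,c=0;\,0;\,p',c=0),$$
$$(p',e>0;\,(2,-1);\,p',c>0),\qquad(p',e=0;\,0;\,p'',e=0),\qquad(p'',e=0;\,0;\,p,e=0).$$

Mark $p''$. Round $j\ge0$ doubles $c$ and takes $2^{j+1}+3$ steps, so the successive visiting times satisfy $k_{j+1}/k_j\to2$. Corvaja and Zannier [8] prove that $\sum_j\zeta^{k_j}$ is transcendental whenever $\zeta\in(0,1)$ is algebraic and the positive integers $k_j$ satisfy $\liminf k_{j+1}/k_j>1$. Hence (5) is transcendental, and so is at least one of the two distances.

For (3), use the CCWL realization. If the marked state is never reached, the two orbits coincide, and so do the distances at every depth. Otherwise, let $t$ be the first step with $f_t>0$. The two values of $\bar z_t$ agree, while $\|s_t^+\|_1>\|s_t^-\|_1$. By (2), the depth-$t$ distances differ. ∎

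## C Regularity and approximation

### C.1 Proof of regularity in logarithmic depth (Theorem 4.1)

The bound is trivial for $t<2k$, so assume $t\ge2k$. Choose stochastic matrices $P_s$, with row $i$ in $\mathcal A_i$, such that $u_{s+1}=P_su_s$. Then

$$u_{r+1}\le P_su_r\qquad\text{for all }r,s. \tag{6}$$

Fix a state $i_0$. Let $p_t$ be the point mass at $i_0$, and put $p_s=p_{s+1}P_s$ for $s<t$. For $0\le s\le t-k$, write $g_s=u_{s+k}-u_s$. Iterating (6), with equality when $r=s$, gives

$$u_{t+k}(i_0)-u_t(i_0)\le\langle p_s,g_s\rangle,\qquad u_{t-k}(i_0)-u_t(i_0)\le-\langle p_{s+k},g_s\rangle. \tag{7}$$

We show that the right sides are small on average over $s$.

**A circulation.** Define

$$F(i,j)=\sum_{s<t}p_{s+1}(i)P_s(i,j)+p_0(i)p_t(j),\qquad\mu=\sum_{s=0}^tp_s.$$

Both the row sums and the column sums of $F$ equal $\mu$. Put $\mathcal E(u)=\sum_{i,j}F(i,j)(u(j)-u(i))^2$. We use the standard sector inequality for cycles (see [13]):

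$$\sum_{i,j}F(i,j)\,g(i)\big(u(j)-u(i)\big)\le\frac n2\big(\mathcal E(g)+\mathcal E(u)\big). \tag{8}$$

To verify it, decompose $F$ into nonnegative multiples of simple cycles. On one cycle, subtract from $g$ its value at one vertex, which leaves the sum unchanged. The sum is then at most the product of the total variations of $g$ and $u$ around the cycle. The cycle has at most $n$ edges, so Cauchy–Schwarz gives (8).

**Total energy.** Since $P_s(i,i)\ge\alpha$, the variance of $u$ under $P_s(i,\cdot)$ is at least $\alpha\sum_jP_s(i,j)(u(j)-u(i))^2$. Squaring (6), whose sides are nonnegative, yields

$$u_{r+1}(i)^2\le(P_su_r^2)(i)-\alpha\sum_jP_s(i,j)\big(u_r(j)-u_r(i)\big)^2.$$

Multiply by $p_{s+1}(i)$ and sum over $i$ and $s<t$. The endpoint term $\langle p_0-p_t,u_r^2\rangle$ and the energy of the last term of $F$ are each at most one. Thus

$$\alpha\mathcal E(u_r)\le\langle\mu-p_0,\,u_r^2-u_{r+1}^2\rangle+2.$$

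The vector $\mu-p_0$ is nonnegative with mass $t$, so telescoping gives

$$\sum_{r=0}^t\mathcal E(u_r)\le4t/\alpha. \tag{9}$$

**Total deviation from linearity.** Put $e_r=Fu_r-\mu u_{r+1}$, where the second product is coordinatewise. By (6), $e_r\ge-p_0$. The entries of $e_r$ sum to $\langle\mu,u_r-u_{r+1}\rangle$. Hence $\|e_r\|_1\le\langle\mu,u_r-u_{r+1}\rangle+2$, and

$$\sum_{r<t}\|e_r\|_1\le4t. \tag{10}$$

**Combining the bounds.** We have $\mu g_s=\sum_{r=s}^{s+k-1}(Fu_r-\mu u_r-e_r)$. Pair this with $g_s$, use $|g_s|\le1$, and apply (8) with $\mathcal E(g_s)\le2\mathcal E(u_s)+2\mathcal E(u_{s+k})$:

$$\langle\mu,g_s^2\rangle\le\sum_{r=s}^{s+k-1}\Big(n\mathcal E(u_s)+n\mathcal E(u_{s+k})+\frac n2\mathcal E(u_r)+\|e_r\|_1\Big).$$

By (9) and (10), $\sum_s\langle\mu,g_s^2\rangle\le14nkt/\alpha$. Also $\sum_{s,i}p_s(i)^2/\mu(i)\le n$, omitting states with $\mu(i)=0$. Cauchy–Schwarz now gives

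$$\sum_{s=0}^{t-k}\langle p_s,|g_s|\rangle\le n\sqrt{14kt/\alpha},$$

and the same holds with $p_{s+k}$ in place of $p_s$. There are at least $t/2$ terms. Both left sides of (7) are therefore at most $8n\sqrt{k/(\alpha t)}$. The first bound at horizon $t$ and the second at horizon $t+k$ prove the theorem. ∎

### C.2 Proof of depth doubling (Proposition 4.2)

We use the two-index recursion of Crandall and Liggett [9]. The map $w\mapsto(v+bTw)/(1+b)$ is a contraction. So $J_b$ is well defined, preserves $[0,1]^n$, and is nonexpansive.

Theorem 4.1 implies, for every $s\ge0$,

$$\|u_s-u_t\|_\infty\le12n\sqrt{|s-t|/(\alpha t)}. \tag{11}$$

For $s\ge t/2$ this follows directly, and otherwise the right side exceeds one.

Put $a(j,s)=\|J_b^{\,j}u_t-u_s\|_\infty$. Since $u_s=Tu_{s-1}$, the definition of $J_b$ gives

$$a(j,s)\le\frac{a(j-1,s)+b\,a(j,s-1)}{1+b}\qquad(j,s\ge1).$$

Start a walk at $(m,t')$ that decreases $j$ with probability $1/(1+b)$ and decreases $s$ otherwise. Then $a(m,t')$ is at most the expected value of $a$ when the walk first hits an axis.

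Let $Z$ count the $s$-steps before the $m$-th $j$-step of the unstopped walk. Then

$$\mathbb EZ=mb=t'-t,\qquad\operatorname{Var}Z=mb(1+b)\le2t^2/m.$$

If $Z<t'$, the stopping value is $\|u_t-u_{t'-Z}\|_\infty$. Otherwise it is at most one, and $|Z-\mathbb EZ|\ge t$. By (11) and Jensen's inequality,

$$a(m,t')\le12n\,\mathbb E\sqrt{\frac{|Z-\mathbb EZ|}{\alpha t}}\le12n\,\alpha^{-1/2}(2/m)^{1/4}\le15n\,\alpha^{-1/2}m^{-1/4}.\qquad∎$$

### C.3 Proof of polynomial-time approximation (Theorem 4.3)

**Finite horizons.** By monotonicity and contraction, $J_bv$ is the greatest solution of $(1+b)w\le v+bTw$. Replace each minimum in $Tw$ by its dual linear program and maximize $\sum_iw(i)$. This computes $J_bv$ by one linear program of polynomial size.

Given $t\ge1$, let $L=\lceil\log_2(t+1)\rceil$ and $m=\lceil(30nL/\varepsilon)^4/\alpha^2\rceil$. Compute $u_{\min(m,t)}$ by direct iteration. Then reach depth $t$ by at most $L$ applications of Proposition 4.2. By nonexpansiveness, their errors add up to at most $\varepsilon/2$.

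After each application of $T$ or $J_b$, round within $[0,1]$ to precision $\varepsilon/(2m(L+1))$. This keeps all bit lengths polynomial and adds at most $\varepsilon/2$.

**Infinite horizon.** Put $r_t=\|Tu_t-u_t\|_\infty$. Theorem 4.1 gives $r_t\le8n/\sqrt{\alpha t}$. Choose $P$ optimal for $u_t$, with rows among the vertices of the $\mathcal A_i$. The set

$$\{(v,r)\in[0,1]^{n+1}:\ Pv=Tv,\ \|Pv-v\|_\infty\le r\}$$

is a polytope containing $(u_t,r_t)$. Indeed, $Pv=Tv$ means $(Pv)(i)\le\langle a,v\rangle$ for every vertex $a$ of every $\mathcal A_i$. Each constraint has polynomial bit length. By Cramer's rule, every vertex of this polytope has $r=0$ or $r\ge1/\Gamma$, for a computable $\Gamma=2^{\operatorname{poly}}$ independent of $t$ and $P$.

Write $(u_t,r_t)$ as a convex combination of vertices. Those with $r>0$ have total weight at most $\Gamma r_t$. If $\Gamma r_t<1$, normalizing the remaining weights gives a fixed point of $T$ within $\Gamma r_t$ of $u_t$. All later iterates then stay within $2\Gamma r_t$ of $u_t$. Hence the sequence converges, and after

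$$t_*=\big\lceil(16n\Gamma/\varepsilon)^2/\alpha\big\rceil$$

it stays within $\varepsilon$ of $u_{t_*}$. The number $t_*$ has polynomial bit length, so the finite-horizon algorithm applies.

**Suprema.** The outer transport cost is $1$-Lipschitz in $u_t$. Take the depths $0$, $t_1=1$, and $t_{j+1}=\lceil(1+\alpha\varepsilon^2/(64n^2))t_j\rceil$, until $t_*$ is passed. There are polynomially many of them. By Theorem 4.1, $u_t$ is within $\varepsilon$ of $u_{t_j}$ whenever $t_j\le t<t_{j+1}$. The largest approximate distance at these depths is thus within $O(\varepsilon)$ of the supremum. Rescaling $\varepsilon$ finishes the proof. ∎

### C.4 Proof of the truncation bounds (Proposition 4.4)

**Graphs.** Work on the product of one component of each graph, which is closed under all couplings and has $n\le v^2$ states. On it, the independent coupling $P$ is irreducible and reversible. Its nonzero stationary edge flows are at least $1/\operatorname{poly}(v)$, so its maximal expected hitting time $\mathsf h$ is polynomial in $v$.

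Let $\operatorname{osc}(u)=\max u-\min u$. We have $Pu\ge Tu\ge u-\|Tu-u\|_\infty$. Stopping the chain $P$ at a minimizer of $u$ gives

$$\operatorname{osc}(u)\le\mathsf h\,\|Tu-u\|_\infty.$$

The operator $T$ commutes with adding constants and with positive scaling. Theorem 4.1 therefore gives

$$\operatorname{osc}(T^tu)\le\frac{8n\mathsf h}{\sqrt{\alpha t}}\operatorname{osc}(u).$$

The oscillation halves every polynomially many steps, and later iterates stay between the current minimum and maximum. This proves the first claim.

**Complexes.** From any pair of cells, $R+1$ consecutive uses of the boundary channel end in an absorbing state. Under any choice of couplings, the probability of surviving $t_0$ steps is thus at most $\pi(t_0)=(1-\alpha_B^{R+1})^{\lfloor t_0/(R+1)\rfloor}$. All iterates agree on the absorbing states. For $t\ge t_0$, it follows that

$$\|u_t-u_{t_0}\|_\infty=\|T^{t_0}u_{t-t_0}-T^{t_0}u_0\|_\infty\le M\pi(t_0),$$

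which is the stated bound.

For pure complexes of the same height, cells of equal rank have the same empty channels. Coupling rank by rank gives $D^{(t)}_{\mathrm{CCWL}}\le M\pi(t)$. By [1, Lemma C.4], the depth-$t$ distance vanishes exactly when the augmented color multisets agree at depth $t$. Refinement stabilizes within $|X|+|Y|$ rounds, so either all the distances vanish or one of these early distances is positive.

Each iteration multiplies a common denominator by a fixed integer of polynomial bit length. A positive early distance is therefore at least $2^{-\operatorname{poly}}$. For fixed $R$, it exceeds $M\pi(t)$ beyond a polynomial depth, so the supremum is attained by that depth and can be computed exactly. ∎
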